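# Long-Run User Engagement under Log-Linear Learning: Stochastic Stability of the $k$-Core Is PSPACE-Complete for $k\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network participation game of Luqman and Jaleel, a user earns a benefit $\alpha$ from participating if at least $k$ neighbors participate, and suffers a loss otherwise. We study which equilibrium Log-Linear Learning selects on an arbitrary finite network as the noise vanishes. We first prove that every user in the $k$-core has a sharp benefit threshold. For all but finitely many $\alpha$, the stochastically stable profile is unique and consists of the users whose thresholds lie below $\alpha$. Our main result is that predicting this profile is PSPACE-complete for every fixed $k\ge2$. Hardness holds for a particular constant $\alpha$ depending only on $k$, on connected undirected networks of bounded degree, and under the promise that either everybody or nobody participates in the long run. On the same networks, noiseless best response reaches an equilibrium after linearly many changes of action. Unless NP = PSPACE, no efficiently checkable certificates can therefore characterize equilibrium selection in this game.

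## I. Introduction

Threshold models explain participation in a collective activity by a simple rule: a person takes part when enough friends do [1]. With a common threshold $k$, the largest equilibrium is the $k$-core of the social network [2]. Zero participation is also an equilibrium, and there may be exponentially many others. Which one will a population of boundedly rational users sustain? Can the answer be read from the structure of the network?

Luqman and Jaleel [3] approached these questions through stochastic stability [4], [5], which does not depend on initial conditions. They formulated a participation game under Log-Linear Learning (LLL) and reported simulations on random graphs in which participation largely agrees with the $k$-core. For $k=2$, they gave conditions on the benefit $\alpha$ for full or zero participation to be stable on rings, wheels, and grids. General networks were left open.

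Several tools are available for this problem. In an exact potential game, LLL selects the potential maximizers [6], and these can be found efficiently in binary network coordination games [7]. Without an exact potential, Radius–CoRadius comparisons [8], [9] and local potentials [10] give sufficient conditions. The resistance tree method always applies, but it takes time polynomial in the number of profiles [5], [11], which is exponential in the number of users. One might expect a better method for the participation game, since actions are binary, users have the same threshold, participation is complementary, and best response converges quickly.

Our main result (Theorem IV.1) shows that *deciding whether the $k$-core is stochastically stable is PSPACE-complete for every fixed $k\ge2$*. This holds with $\alpha$ fixed at a suitable small constant and with bounded degrees, so that the only input is an undirected, unweighted graph. It is hard even to distinguish full participation from zero participation. The incompleteness of the known criteria is thus unavoidable: a necessary and sufficient criterion decidable anywhere in the polynomial hierarchy would make that hierarchy equal to PSPACE.

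Our second result (Theorem III.1) shows that the selected outcome nevertheless has a simple form. On every network it is unique for all but finitely many $\alpha$, and it grows from the empty set to the $k$-core as $\alpha$ increases. Comparative statics for stable states were obtained in [12] for supermodular games with a potential. Our argument needs no exact potential and, like [10], uses stochastic ordering of Markov chains.

The closest hardness results that we know concern sink equilibria [13], [14] and majority networks under prescribed block-sequential schedules [15]. In those constructions the noiseless dynamics performs an exponentially long computation. That is impossible here, so the computation must be performed by the noise. We let each variable of a quantified formula fluctuate on its own time scale, while slower parts of the network record what faster parts have seen. Making it expensive to hold a literal together with its negation is in the spirit of the pebbling reduction in [16]. We protect stored bits by majority redundancy, an idea due to von Neumann [17].

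Section II defines the game and recalls the resistance calculus. Section III proves the threshold theorem and solves the case $k=1$. Section IV proves the main theorem, and Section V concludes.

## II. Setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ players and no isolated vertices, and let $\mathcal N_i$ be the neighborhood of $i$. We identify an action profile with its set $S$ of participating, or *active*, players, and write $d_i(S)=|\mathcal N_i\cap S|$. Player $i$ is *supported* if $d_i(S)\ge k$.

In the game of [3], staying out pays zero and participating pays
$$
u_i(S)=\begin{cases}\alpha & d_i(S)\ge k,\\[2pt] \dfrac{d_i(S)-k}{|\mathcal N_i|} & d_i(S)<k,\end{cases}
$$
where $\alpha>0$. A profile is a Nash equilibrium exactly when its active players are the supported ones. The $k$-core $K$ is the largest set in which every member has at least $k$ neighbors. It is an equilibrium and contains every equilibrium.

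Under LLL with noise $T>0$, a uniformly chosen player $i$ revises at each step and participates with probability $1/(1+e^{-u_i(S)/T})$. Let $\mu_T$ be the stationary distribution. A profile $S$ is *stochastically stable* if $\liminf_{T\to0}\mu_T(S)>0$.

Put $\eta=e^{-\alpha/T}$. All limits are taken as $T\to0$, and implied constants may depend on everything except $T$. By a *chain* we mean a family of irreducible Markov chains on a fixed finite set, in which each transition between distinct states has probability $\Theta(\eta^R)$ for some *resistance* $R\in[0,\infty]$. Infinite resistance means probability zero, and resistances add along paths. For LLL,
$$
R(i\text{ joins})=\frac{\max\{k-d_i(S),0\}}{\alpha|\mathcal N_i|},\qquad
R(i\text{ leaves})=\begin{cases}1&d_i(S)\ge k,\\0&d_i(S)<k.\end{cases}\tag{1}
$$
We say that the moving player *pays* this amount, and call the numerator in (1) the player's *deficit*.

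Let $\gamma(x)$ be the least resistance of a spanning tree directed toward state $x$. The Markov chain tree theorem [5], [18] gives
$$
\mu_T(x)=\Theta\big(\eta^{\gamma(x)-\min\gamma}\big).\tag{2}
$$
Thus the stable states are the minimizers of $\gamma$, and all other states have vanishing probability.

We use two standard operations, both treated in [11]. First, multiplying all off-diagonal transition probabilities by a common factor preserves the stationary distribution. Second, one may pass to the *trace* on a set $X$, which is the chain observed only at its visits to $X$.

**Proposition 1.** *Suppose that every state has a path of resistance zero into $X$, and that every transition from $X$ to its complement has positive resistance. Then $\mu_T(X)\to1$, and the trace on $X$ has stationary distribution $\mu_T(\cdot\mid X)$. Its resistance from $x$ to $y\ne x$ is the least resistance of a path from $x$ to $y$ with no interior state in $X$.*

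*Proof.* The expected hitting time of $X$ is $O(1)$ from every state, and the probability of leaving $X$ in one step is $o(1)$. Hence $\mu_T(X)\to1$. The formula for the stationary distribution follows from the ergodic theorem.

A single optimal path gives the lower bound on a transition probability of the trace. For the upper bound, group the paths by their loop erasures, of which there are finitely many. The probability of a group is that of the erased path times one factor for each of its interior states. Each factor is at most the expected number of visits to that state, starting there, before hitting $X$. This is $O(1)$. ∎

Let $e(S)$ count the edges inside $S$. The moves of resistance zero in (1) are the best responses, and each increases $2e(S)-(2k-1)|S|$ by at least one. Best response paths therefore have length $O(|\mathcal E|+kn)$. Every move from an equilibrium has positive resistance, so Proposition 1 applies to the set of equilibria. In particular, stable profiles are equilibria, as observed in [3].

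## III. Stochastic Stability Analysis on Arbitrary Networks

### A. Participation Thresholds

**Theorem III.1.** *For every network and every $k\ge1$, there are numbers $\alpha_i\in[n^{-2},n]$, $i\in K$, with the following property. If $\alpha$ differs from all of them, then the unique stochastically stable profile is*
$$
\{i\in K:\alpha_i<\alpha\}.
$$

*Proof.* Suppose that $i$ belongs to some stable profile at benefit $\alpha$, and let $\alpha'>\alpha$. We show that, at benefit $\alpha'$, player $i$ participates with stationary probability tending to one.

Run LLL in continuous time, with each player revising at rate one. This preserves $\mu_T$. Joining rates are nondecreasing in the profile and in the benefit, and leaving rates are nonincreasing in both. Let $W$ be the set of equilibria containing $i$, and put
$$
\lambda=\frac{1+e^{\alpha/T}}{1+e^{\alpha'/T}}\longrightarrow0.
$$
Modify the $\alpha$-chain by multiplying all rates out of each state of $W$ by $\lambda$. The modified chain gives $W$ stationary probability at least $\mu_T(W)/(\mu_T(W)+\lambda)$, which tends to one.

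At every profile, the joining rates of the modified chain are at most those of the $\alpha'$-chain. Its leaving rates are at least those of the $\alpha'$-chain. Outside $W$ this follows from monotonicity in the benefit. Inside $W$ every active player is supported, so both leaving rates equal $1/(1+e^{\alpha'/T})$.

Since the $\alpha'$-chain is monotone in the profile, the basic coupling [19, Ch. III], in which a player's common moves are made together as often as possible, keeps the modified profile inside the $\alpha'$-profile. This proves the claim.

Define $\alpha_i$ as the infimum of the benefits at which $i$ lies in some stable profile. The probability that $i$ participates tends to one for $\alpha>\alpha_i$ and to zero for $\alpha<\alpha_i$. Players outside $K$ lie in no equilibrium.

It remains to bound $\alpha_i$. We use the identity [11, Lemma 6]
$$
\mu_T(x)\Pr\nolimits_x(\text{hit }y\text{ before returning to }x)=\mu_T(y)\Pr\nolimits_y(\text{hit }x\text{ before returning to }y).
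$$
Any nonempty equilibrium can be emptied by departures of total resistance at most $n$, while leaving $\emptyset$ costs at least $1/(\alpha n)$. So only $\emptyset$ is stable when $\alpha<n^{-2}$.

Any equilibrium can be enlarged to $K$ with resistance at most $n/\alpha$. Every path from $K$ to another equilibrium costs at least one, because the first member of $K$ to leave is supported. By Proposition 1 and the identity, only $K$ is stable when $\alpha>n$. ∎

Automorphisms of $\mathcal G$ preserve the thresholds. A vertex-transitive network of degree at least $k$ therefore has a single threshold, below which nobody participates and above which everybody does. The simulations in [3] suggested this behavior for square grids. The theorem proves it for grids with periodic boundary in any dimension.

### B. The Case $k=1$

**Proposition 2.** *Let $k=1$, and let $\mathcal G$ be connected, with maximum degree $\Delta$ and vertex cover number $\tau$. Full participation is stochastically stable if and only if $\alpha\ge1/(\Delta\tau)$.*

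*Proof.* The only equilibria are $\emptyset$ and $\mathcal V$. The least resistance from $\emptyset$ to $\mathcal V$ is $1/(\alpha\Delta)$: a player of maximum degree joins, and the others follow for free.

On a path from $\mathcal V$ to $\emptyset$, the first endpoint of each edge to leave pays one, so the paying players form a vertex cover. Conversely, once a vertex cover has left, everyone else can leave for free. The least resistance is thus $\tau$. Now apply Proposition 1. ∎

For $k=1$ and fixed $\alpha$, this condition concerns only vertex covers of bounded size and can be tested in polynomial time. The situation is entirely different for $k\ge2$.

## IV. Complexity of Predicting User Engagement

**Theorem IV.1.**

1. *Given $\mathcal G$, $k$, a rational $\alpha>0$, and a profile $S$, one can decide in polynomial space whether $S$ is stochastically stable.*
2. *Fix $k\ge2$, and put*
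$$
L=6k^4,\qquad \alpha=\frac1{3L(L+1)}.
$$
*From a quantified Boolean formula $\Psi$, one can construct in polynomial time a connected graph with all degrees in $[k,18k^6]$ whose unique stochastically stable profile is $\mathcal V$ if $\Psi$ is true and $\emptyset$ if $\Psi$ is false.*

*In particular, for these fixed $k$ and $\alpha$, deciding whether the $k$-core is stochastically stable is PSPACE-complete.*

The reduction has three stages. We evaluate $\Psi$ by switches that operate on different time scales. We then obtain these time scales from a monotone Boolean network of bounded degree. Finally, we realize that directed network in the undirected participation game.

### A. Evaluating Formulas by Noise

A *switch system* has switches $1,\dots,m$ and a positive integer $H$. Switch $j$ has an off-cost $t_j$ and a list of rules. A rule $c$ has a cost $w_c$ and a set $A_c$ of other switches, its inputs. It is *enabled* at $x\in\{0,1\}^m$ if all its inputs are on. All costs are integers in $[H,2H)$.

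A chain on $\{0,1\}^m$ *follows* the system if its resistances satisfy these conditions.

- Turning off switch $j$ alone has resistance $t_j$.
- If $j$ has an enabled rule, turning on $j$ alone has resistance equal to the least cost of such a rule.
- Every other transition has resistance at least $2H$.

**Proposition 3.** *From $\Psi$ one can construct in polynomial time a switch system, with polynomially bounded $H$, that has the following property. The stationary distribution $\pi$ of any chain following it concentrates on the all-on state if $\Psi$ is true, and on the all-off state if $\Psi$ is false.*

*Proof.* We may write
$$
\Psi=Q_hy_h\cdots Q_1y_1\,(\varphi_1\wedge\dots\wedge\varphi_q),
$$
where each $\varphi_s$ is a nonempty disjunction of literals.

*Construction.* Number the switches $1,\dots,m$ in the order
$$
a_0,\dots,a_q,\qquad (y_i,\bar y_i,r_i,\bar r_i,g_i)_{i=1,\dots,h},\qquad y_{h+1},\bar y_{h+1},r_{h+1},
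$$
and write $g_0=a_q$. Set
$$
M=m+1,\qquad\Gamma=2M+2,\qquad H=(m+1)\Gamma,\qquad t_j=H+j\Gamma.
$$
Later switches are thus slower. We specify the cost of a rule of $j$ by its *offset* $o_c=w_c-t_j$.

- *Literals.* Each $y_i$ and $\bar y_i$ has a rule with no inputs and offset $M$.
- *Gates.* Switch $a_0$ has the rule $\{y_{h+1}\}$. For $s\ge1$, switch $a_s$ has a rule $\{a_{s-1},\ell\}$ for each literal $\ell$ of $\varphi_s$. For $i\ge1$, switch $g_i$ has the rule $\{r_i,\bar r_i\}$ if $Q_i=\forall$, and the two rules $\{r_i\}$ and $\{\bar r_i\}$ if $Q_i=\exists$. All these offsets are $-1$.
- *Recorders.* Switch $r_i$ has the rule $\{y_i,g_{i-1}\}$, and $\bar r_i$ has the rule $\{\bar y_i,g_{i-1}\}$. These offsets are $-M-1$.
- *Feedback.* Every switch $j<m$ also has a rule with the single input $m$ and offset $-1$.

All costs lie in $[H,2H)$.

*A balance relation.* Fix $j$ and values $z$ of all later switches. Let $Z$ be the event that these switches equal $z$, and let $Z_0,Z_1$ be its parts with $x_j=0$ and $x_j=1$. Put
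$$
p=\pi(Z_1\mid Z),\qquad b=\sum_{c\text{ a rule of }j}\eta^{o_c}\,\pi(c\text{ is enabled}\mid Z_0).
$$
Every transition out of $Z$ has resistance at least $t_j+M+1$. The stationary probability flow out of $Z$ is therefore $O(\eta^{t_j+M+1})\pi(Z)$, and the flow into $Z$ is the same.

The flow from $Z_1$ to $Z_0$ is $\Theta(\eta^{t_j})\,p\,\pi(Z)$. The reverse flow is
$$
\big[\Theta(\eta^{t_j})(1-p)b+O(\eta^{2H})\big]\pi(Z).
$$
The total flows into and out of $Z_1$ agree, so these two flows differ by at most the flow out of $Z$. Since $2H\ge t_j+M+1$, we obtain
$$
p=O(b+\eta^{M+1}),\qquad (1-p)\,b=O(p+\eta^{M+1}).\tag{3}
$$
In particular, $b=\Omega(\eta^{-1})$ implies $p\to1$. These bounds hold however unlikely $Z$ is.

*Literals.* Call $z$ *admissible* if $j=m$ or $z_m=0$. In both cases switch $m$ is off throughout $Z_0$, so feedback is disabled there. For a literal and admissible $z$, we have $b=\eta^M$, and (3) gives $p=\Theta(\eta^M)$.

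Let $\ell,\bar\ell$ be a pair of opposite literal switches. Conditionally on any admissible values of the switches after the pair, it follows that
$$
\pi(\ell\text{ on},\ \bar\ell\text{ off}\mid\cdot)=\Theta(\eta^M),\qquad \pi(\text{both on}\mid\cdot)=\Theta(\eta^{2M}).\tag{4}
$$

*Gates and recorders.* To each gate or recorder $j$ we assign a Boolean function $F_j$ of the literal switches after $j$, ignoring feedback rules. For a gate, $F_j$ is the OR over its rules of the AND of their inputs. Here a literal contributes its value and any other input $i$ contributes $F_i$. For a recorder with rule $\{\ell,g\}$, the function $F_j$ is $F_g$ with $\ell=1$ and $\bar\ell=0$ substituted. By induction on the quantifiers, $F_m$ is the truth value of $\Psi$.

We claim that, for every admissible $z$,
$$
F_j(z)=1\ \Rightarrow\ p\to1,\qquad\quad F_j(z)=0\ \Rightarrow\ p=O(\eta^{M-j}).\tag{5}
$$
We use induction on $j$. The hypothesis applies to an earlier switch under each of the finitely many ways of specifying all switches after it within $Z_0$. We may therefore average over these specifications.

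Let $j$ be a gate. Its literal inputs are fixed by $z$. Its other inputs precede it with no literal in between, so their functions are also fixed by $z$. If $F_j(z)=1$, some rule is enabled with conditional probability tending to one, and $b=\Omega(\eta^{-1})$. Otherwise every rule is enabled with conditional probability $O(\eta^{M-j+1})$, and $b=O(\eta^{M-j})$.

Let $j$ be a recorder with rule $\{\ell,g\}$. The only literals between $g$ and $j$ are $\ell$ and $\bar\ell$. If $F_j(z)=1$, then (4) and the hypothesis for $g$ show that the rule is enabled with conditional probability $\Omega(\eta^M)$. Hence $b=\Omega(\eta^{-1})$. If $F_j(z)=0$, we separate the cases in which $\bar\ell$ is on and off, and obtain
$$
b=\eta^{-M-1}\,O\big(\eta^{2M}+\eta^M\eta^{M-j+1}\big)=O(\eta^{M-j}).
$$
In every case, (3) gives (5).

*Conclusion.* If $\Psi$ is true, switch $m$ is on with probability tending to one. For $j<m$ and $z_m=1$, feedback gives $b\ge\eta^{-1}$. So every switch is on with probability tending to one.

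If $\Psi$ is false, switch $m$ is off with probability tending to one, and hence so is every literal. When $y_{h+1}$ is off, $F_j=0$ for every gate or recorder $j<m$. By (5), these switches are also off with probability tending to one. ∎

### B. Time Scales in Networks of Bounded Degree

In a *monotone network*, every node $v$ holds a bit and has a function $f_v$. This function is a copy of one other node, or the AND or OR of two distinct other nodes. Each node is an input of at most two nodes. A *correction* flips a single node $v$ whose bit differs from $f_v$. A *fixed point* is a state with no available correction.

A chain *follows* the network if its resistances satisfy these conditions.

- Corrections have resistance zero.
- Flipping a single copy node away from its function has resistance one.
- Every other transition has resistance at least the number of nodes it flips.

**Proposition 4.** *From a switch system one can construct, in time polynomial in its size and in $H$, a monotone network whose fixed points correspond bijectively to $\{0,1\}^m$. The all-on and all-off states correspond to the all-on and all-off fixed points. Every chain following the network concentrates on the fixed points, and its trace on them follows the switch system.*

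*Proof.* *Construction.* Give switch $j$ a row of *cells* $v_{j,1},\dots,v_{j,4H+1}$, and let $\mathrm{Maj}_j$ be their majority. Define
$$
\Phi_j=\Big(\mathrm{Maj}_j\wedge\bigvee_{s\le t_j}v_{j,s}\Big)\ \vee\bigvee_{c\text{ a rule of }j}\Big(\bigwedge_{s\le w_c}v_{j,s}\ \wedge\bigwedge_{i\in A_c}\mathrm{Maj}_i\Big).
$$
This function has an acyclic monotone circuit of polynomial size, because threshold functions can be computed by adding one variable at a time.

Each cell of $j$ is a copy node that reads its own private circuit for $\Phi_j$. Each cell sends its value to the circuits through a binary tree of copy nodes. Further copy nodes reduce the fan-out inside circuits to two. The *module* of a cell consists of the cell, its circuit, and its tree. The modules partition the nodes.

At a fixed point, all cells of $j$ equal $\Phi_j$ and hence agree. Conversely, if they agree, then $\Phi_j$ equals their common value. The cells determine all other nodes at a fixed point, which gives the bijection.

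From any state, first make upward corrections until none remains, and then make downward corrections until none remains. By monotonicity, the second phase creates no upward correction, so we reach a fixed point. Every transition from a fixed point has positive resistance. Proposition 1 therefore applies.

*Upper bounds on resistance.* Start at the fixed point $x$. If $x_j=1$, turn off the first $t_j$ cells of $j$. This costs $t_j$ and makes $\Phi_j=0$. If $x_j=0$ and rule $c$ is enabled, turn on the first $w_c$ cells. This costs $w_c$ and makes $\Phi_j=1$.

In either case, next correct the non-cell nodes in topological order, then the remaining cells of $j$, and then the non-cell nodes again. We reach the fixed point with only $j$ changed, without visiting another fixed point.

*Lower bounds on resistance.* Consider a path of resistance $R<2H$ between distinct fixed points $x$ and $x'$. Call a module *damaged* if one of its nodes is flipped, anywhere on the path, by a transition other than a correction. At most $R$ modules are damaged. In particular, at most one switch has $H$ or more damaged modules.

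Call $j$ *exposed* in either of the following cases:

- $x_j=1$, and its first $t_j$ modules are damaged;
- $x_j=0$, and its first $w_c$ modules are damaged for some rule $c$ of $j$ enabled at $x$.

At most one switch is exposed. Call a cell *safe* if its module is undamaged and its switch is not exposed.

We claim that $\Phi_j=x_j$ for every unexposed $j$ whenever the safe cells have their initial values, regardless of the other cells. Indeed, $\mathrm{Maj}_i=x_i$ for every unexposed $i$. If $x_j=1$, one of the first $t_j$ cells is safe, so $\Phi_j=1$.

If $x_j=0$, the first term of $\Phi_j$ vanishes. The term of a rule $c$ vanishes if one of the first $w_c$ cells is safe. Otherwise $j$ has at least $H$ damaged modules, so no other switch is exposed. Since $j$ is not exposed either, $c$ is disabled at $x$. Some $i\in A_c$ then has $\mathrm{Maj}_i=x_i=0$, and the term again vanishes. This proves the claim.

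Now suppose that a safe cell changes along the path, and consider the first such change. Until then, the trees of all safe cells are unchanged. Let the cell belong to $j$, and suppose that $x_j=1$.

Evaluate its circuit with the safe cells at their initial values and all other cells at zero. By the claim, this reference evaluation has output one. Each node of the actual circuit is initially at least its reference value. This inequality persists, because the circuit's inputs remain at least their reference values and its nodes change only by corrections. The actual output thus remains one, and the cell cannot turn off. If $x_j=0$, use the reference evaluation with all unsafe cells at one and reverse the inequalities.

Hence safe cells never change. It follows that $x'$ differs from $x$ only at the exposed switch $j$. Moreover, $R\ge t_j$ if $j$ turns off, and $R\ge w_c$ for some enabled rule $c$ if $j$ turns on. Together with the upper bounds, this proves the proposition. ∎

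### C. Design of the Social Network

A link in the participation game acts in both directions, whereas an input of a Boolean node acts in only one. The next construction obtains one-way influence on the relevant resistances. A link can make a group cheaper to start by helping a player of high degree. Its other endpoint has low degree and is too expensive to start a group at all.

**Proposition 5.** *Let $k,L,\alpha$ be as in Theorem IV.1. From a monotone network one can construct in polynomial time a graph with degrees in $[k,18k^6]$, partitioned into one block for each node, whose Nash equilibria are exactly the unions of blocks. After a common rescaling of its off-diagonal transition probabilities, the trace of LLL on these equilibria follows the network.*

*Proof.* *Construction.* The block of $v$ contains a clique $C_v$ with $L+k$ players and one or two *igniters*. An igniter is a separate clique of $k$ players, completely joined to $k$ members of $C_v$, its *contacts*.

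An igniter is wired or unwired. In a wired igniter, each member has one further edge, a *wire*, to a *port* in $C_u$, where $u$ is an input of $v$. Each port receives exactly one wire.

- A copy of $u$ has one igniter wired to $C_u$ and one unwired igniter.
- An AND of $u,u'$ has one wired igniter, with at least one wire to each of $C_u$ and $C_{u'}$.
- An OR of $u,u'$ has one igniter wired to $C_u$ and another wired to $C_{u'}$.

Call a wired igniter *live* at a state $x$ of the network if all its ports belong to nodes that are on. Then $f_v(x)=1$ exactly when $v$ has a live igniter.

Put $\kappa=k(k-1)/2$ and $\kappa'=k(k+1)/2$. By attaching new players, called *pads*, raise the degree of each igniter member to $3(L+1)\kappa$ in the wired case and to $3L\kappa'$ in the unwired case. Both numbers lie in $[3L,3k^2L]$, so a block needs at most $6k^3L$ pads.

Reserve $6k^3$ groups of $k-1$ members of $C_v$. Join each pad to one igniter member and to all members of one group, using each group for at most $L$ pads. Every pad has degree $k$.

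Each clique $C_v$ needs at most $2k$ contacts and $2k$ ports. Since $6k^3(k-1)+4k\le L$, all groups, contact sets, and ports can be chosen disjoint. This leaves at least $k$ *plain* members with no neighbor outside $C_v$. Members of $C_v$ have degree at most $3L$, and all degrees lie in $[k,18k^6]$.

By (1), each unit of deficit costs

- $L/\kappa$ for a member of a wired igniter;
- $(L+1)/\kappa'$ for a member of an unwired igniter;
- at least $L+1$ for every other player.

*Equilibria.* Each player has at least $k$ neighbors inside its block and at most one outside. Since $k\ge2$, every union of blocks is an equilibrium.

Conversely, let $S$ be an equilibrium. If $|S\cap C_v|\ge k$, then $S$ contains $C_v$, hence the igniters, and hence the pads. Suppose instead that $|S\cap C_v|<k$.

No pad of this block is active. Otherwise its $k$ neighbors would be active and would support all $k$ contacts of an igniter. Next, an igniter and its contacts form a clique. This clique has at most $k-1$ active members, since otherwise all the contacts would be active. An active igniter member would thus have at most $(k-2)+1$ active neighbors, which is impossible. The same count now excludes active members of $C_v$. So $S$ misses the block.

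We identify equilibria with states of the network. Consider any path from an equilibrium $x$ to an equilibrium $x'$.

*Lower bound for turning off.* Suppose that $x_v=1$ and $x'_v=0$. A departure from $C_v$ costs one whenever more than $k$ of its members are active. Hence the members of $C_v$ pay at least $L$.

If $f_v(x)=1$, the path costs at least $L+1$. To see this, take a live igniter and consider the first departure among its members and its ports. If a member leaves first, that member is supported and pays one. If a port in $C_u$ leaves first, then the first member of $C_u$ to leave has paid one. Both payments are made outside $C_v$.

*Lower bound for turning on.* Suppose that $x_v=0$ and that some member of $C_v$ joins during the path. We show that the block of $v$ pays at least $L$, and that the path costs at least $L+1$ if $f_v(x)=0$.

Consider the first player of the block, outside its igniters, to join. If unsupported, this player pays at least $L+1$. Otherwise the player is a contact whose entire igniter is active, since any other candidate has at most one active neighbor.

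Order the members of that igniter by the times at which they first joined. The $s$th member then had at most $s-1$ active neighbors inside the block. If the igniter is unwired, the deficits sum to at least $\sum_{s=1}^k(k-s+1)=\kappa'$ and cost at least $L+1$. If it is wired, they sum to at least $\sum_{s=1}^k(k-s)=\kappa$ and cost at least $L$.

Suppose that it is wired and $f_v(x)=0$. One of its ports belongs to a clique $C_u$ with $x_u=0$. If that port ever joins, the block of $u$ also pays at least $L$, by the bound just proved. If it never joins, the deficits sum to at least $\kappa+1$ and cost at least $L+L/\kappa\ge L+1$.

*Matching paths.* To turn $v$ on, activate the members of a live igniter one at a time, at total cost $L$. The contacts, the rest of $C_v$, any other igniter, and the pads then join for free. A copy node without a live igniter can use its unwired igniter, at cost $L+1$.

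To turn $v$ off, remove all of $C_v$ except $k$ plain members, at cost $L$. Those members and the pads then leave for free. An igniter that is unwired or not live now has an unsupported member. Once that member leaves, the others are unsupported as well. The total cost is therefore $L$ if $f_v(x)=0$. For a copy node with $f_v(x)=1$, one more paid departure dissolves its live igniter, for a total of $L+1$.

None of these paths visits an intermediate equilibrium.

*Resistances of the trace.* By Proposition 1, corrections have resistance $L$, and flipping a copy node away from its function has resistance $L+1$. Other single flips have resistance at least $L+1$. If $J\ge2$ blocks change, each pays at least $L$, so the resistance is at least $JL\ge L+J$.

Multiply all off-diagonal transition probabilities of the trace by $\eta^{-L}$ and by a sufficiently small constant. This subtracts $L$ from every resistance and gives a chain that follows the network. ∎

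### D. Analysis

*Proof of Theorem IV.1.* For part 2, apply Propositions 3, 4, and 5 in turn. The graph has polynomial size. It is connected because each block is connected, wires join each block to the blocks of its inputs, and every circuit reads the cells of switch $m$.

The stationary distribution of LLL concentrates on unions of blocks. By Propositions 5 and 4, it concentrates further on the fixed points of the monotone network. Conditioned on these, it is the stationary distribution of a chain following the switch system. Proposition 3 now gives $\mu_T(\mathcal V)\to1$ if $\Psi$ is true and $\mu_T(\emptyset)\to1$ if it is false.

The minimum degree is at least $k$, so $K=\mathcal V$. Hardness follows because truth of quantified Boolean formulas is PSPACE-complete [20].

For part 1, it suffices by (2) to compute each $\gamma(S)$ in polynomial space. Choose a common denominator $D$ of the finite resistances in (1), and an integer $U$ bounding $DR$ for all of them. Both can be chosen with polynomially many bits. Put $N=2^n$ and $B=2^{nN+1}$, and give a transition of finite resistance $R$ the integer weight $B^{U-DR}$.

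Let $w(S)$ be the sum, over spanning trees directed toward $S$, of the products of their weights. There are at most $N^N<B$ such trees, so
$$
\lfloor\log_Bw(S)\rfloor=(N-1)U-D\gamma(S).
$$
By the matrix-tree theorem, $w(S)$ is a principal minor of the weighted Laplacian. This matrix has exponentially many bits, each computable in polynomial space. The determinant of an integer matrix with an $\ell$-bit description can be computed in space $O(\log^2\ell)$ [21], [22]. Recomputing input bits whenever they are needed gives a polynomial-space algorithm. ∎

The theorem has three further consequences for these fixed values of $k$ and $\alpha$.

First, it is PSPACE-hard to approximate the limiting expected fraction of participants within any additive error smaller than $1/2$, since this fraction is zero or one on our instances.

Second, it is PSPACE-hard to decide whether a threshold $\alpha_i$ of Theorem III.1 lies below $\alpha$. Indeed, $\gamma$ is continuous in the benefit, so its unique minimizer persists near $\alpha$. All thresholds are therefore strictly below $\alpha$ when $\Psi$ is true, and strictly above it when $\Psi$ is false.

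Third, suppose that stability of the $k$-core always had a certificate of polynomial size that could be verified in polynomial time. Then NP would equal PSPACE. This applies whether the certificate is a potential function, a family of paths, or any other object.

## V. Conclusions

We determined the structure and the complexity of long-run equilibrium selection in the network participation game under LLL.

- On every network, each member of the $k$-core has a sharp benefit threshold, and the stable profile is unique away from these thresholds.
- For $k=1$ on a connected network, the threshold is determined by the maximum degree and the vertex cover number.
- For every fixed $k\ge2$, deciding stability of the $k$-core is PSPACE-complete, even with bounded degrees, a suitable fixed benefit, and an all-or-nothing outcome.

The hardness result concerns worst-case networks in the limit of vanishing noise, so it is consistent with the random-graph simulations in [3]. We leave open whether it extends to every fixed benefit or to a fixed positive noise level.
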